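\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Rk}{\mathcal{R}}

\title{Reduced rank regression with an unknown noise covariance: lower bounds and optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reduced rank regression with an unknown noise covariance}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In reduced rank regression with $\ell$ observations, $m$ responses and $q$ linearly independent predictors, Bayesian estimators predict a matrix of rank $r$ at the rate $r(m+q)$, up to logarithms, when the noise is i.i.d.\ with a known variance. We determine how far this result can be extended to the model of Bayesian econometrics, where the noise has an unknown covariance matrix. For the Kullback loss, we find the minimax risk up to universal constants for all $(\ell,m,q,r)$, and we attain it without knowing $r$. There is a transition at $\ell=m+q$. For $r=1$ and $q=m$, the rate is $m$ when $\ell=3m$, it is $m^{3/2}$ when $\ell=2m$, and it is $m^2$ when $\ell\leq1.9m$. At the transition, an optimal estimator of a rank one matrix needs a rank at least of order $\sqrt m$. Estimators that are equivariant under linear changes of the responses can be suboptimal by an unbounded factor, which we also identify.
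\\
\\
{\bf Keywords:} reduced rank regression, unknown covariance, minimax lower bounds, Bayesian inference, canonical correlations, equivariance.
\end{abstract}

\section{Introduction}

A low rank assumption reduces the number of parameters of a regression with $q$ predictors and $m$ responses from $mq$ to about $r(m+q)$. Rank penalization turns this reduction into a prediction error of the same order~\cite{Bunea}. Alquier~\cite{Alquier} proved that a Bayesian estimator with a hierarchical factorization prior does so too, up to logarithms.

His theorem requires i.i.d.\ noise with a known bound on the variance. He points out that this is a limitation, and his Remark~3 asks for an extension to an unknown noise level. The survey in the same paper shows that applications need even more. In the econometric literature, the rows of the noise have an unknown covariance matrix $\Sigma$, which receives an inverse-Wishart prior~\cite{Geweke}. This is also the model in which Anderson~\cite{Anderson} introduced reduced rank regression. One may hope that, with a suitable prior on $\Sigma$, the rate $r(m+q)$ carries over.

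We show that this is false in general, for every prior and indeed for every estimator, and we find the rate that replaces it. For example, take $\ell$ observations, $q=m$ and $r=1$. The minimax risk is then of order
$$
\begin{cases}
m & \text{if } \ell\geq 3m,\\
m^2/(\ell-2m) & \text{if } 2m+\sqrt m\leq\ell\leq 3m,\\
m^{3/2} & \text{if } |\ell-2m|\leq\sqrt m,\\
m(2m-\ell) & \text{if } m\leq \ell\leq 2m-\sqrt m.
\end{cases}
$$
With a known $\Sigma$, it is of order $m$ in all four cases.

In Section~\ref{sec_model} we describe the model, review earlier work and define an estimator. In Section~\ref{sec_theory} we prove the lower bounds and show that this estimator attains them.

\section{Model and estimators}
\label{sec_model}

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. We put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A matrix is \emph{standard Gaussian} when its entries are i.i.d.\ $\mathcal N(0,1)$.

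\subsection{Reduced rank regression with correlated noise}

The data are a deterministic $\ell\times p$ matrix $X$ of rank $q\geq1$ and
$$ Y=XB+\mathcal E, $$
where the rows of $\mathcal E$ are i.i.d.\ $\mathcal N_m(0,\Sigma)$. Both $B$ and $\Sigma\succ0$ are unknown. We put
$$ \mu=\min(m,q),\qquad d=\ell-m-q. $$
For $1\leq r\leq\mu$, the maximal risk of an estimator $\hat B$ is
$$
\Rk(\hat B,r)=\sup_{\rank(B)\leq r,\ \Sigma\succ0}\E\|X(\hat B-B)\Sigma^{-1/2}\|_F^2 .
$$
This loss is twice the Kullback divergence between the laws of $Y$ under $(B,\Sigma)$ and $(\hat B,\Sigma)$. For $\Sigma=\sigma^2I$, it is the loss of~\cite{Alquier} divided by $\sigma^2$. The risk of least squares is $mq$. If $\Sigma$ were known, the estimator of~\cite{Bunea} applied to $Y\Sigma^{-1/2}$ would have a risk $\lesssim r(m+q)$.

After a rotation of $\mathbb R^\ell$, the columns of $X$ span the same space as those of $U=(I_q,0)^T$. Then $XB=U\Theta$, where $\Theta$ is any $q\times m$ matrix of rank at most $r$, and the last $\ell-q$ rows of $Y$ are pure noise. We identify $\hat B$ with the matrix $\hat\Theta$ such that $X\hat B=U\hat\Theta$.

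An estimator is \emph{equivariant} if $\hat\Theta(YT)=\hat\Theta(Y)T$ for every $Y$ of full rank and every invertible $T$. An example is Anderson's maximum likelihood estimator, with a rank that is fixed or selected from the canonical correlations.

\subsection{Earlier work}

For $\Sigma=\sigma^2I$ with an unknown $\sigma$, penalized estimators are studied in~\cite{Bunea,Giraud}. On the Bayesian side, the result of~\cite{Alquier} was followed by sharp oracle inequalities~\cite{Dalalyan} and by bounds for incomplete responses~\cite{MaiAlquier}. Correlated noise is allowed in~\cite{Dalalyan}, with the unweighted loss and a temperature that depends on $\|\Sigma\|$.

Our loss is the usual one in decision theory when $\Sigma$ is unknown. Estimators that dominate least squares are given in~\cite{Konno} and, when the residual covariance matrix is singular, in~\cite{CW,TK}. These papers do not determine rates under a rank constraint.

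The closest results come from random matrix theory. Following Wachter~\cite{Wachter}, the limits of sample canonical correlations and vectors under a signal of fixed rank were obtained in~\cite{Bao,BG}. Gavish, Leeb and Romanov~\cite{GLR} whiten $Y$ by the residual covariance matrix and find the asymptotically best shrinkage of its singular values, for the unweighted loss. These three papers assume that $d/\ell$ has a positive limit, and they analyse specific procedures. Minimax rates for canonical subspaces are given in~\cite{MaLi} when $\ell$ exceeds a large multiple of $m+q$. We know of no earlier minimax rate for our problem in the range $d\ll\mu$, which includes $d\leq0$.

We use several classical ideas. The lower bound exploits the cost of covariance adjustment, known from growth curve models~\cite{Rao}. The use of triangular transformations to improve on equivariant estimators is due to James and Stein~\cite{JS}, in covariance estimation. Lemma~\ref{lem_stein} below is an integration by parts of the kind used in~\cite{Konno}; for $\Theta=0$ it is a loop equation of the Jacobi ensemble. The threshold is selected by a smoothed version of Lepski's method~\cite{Lepski}.

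\subsection{An estimator based on canonical correlations}
\label{sub_estimator}

Let $Q$ be the orthogonal projector on the column space of $Y$, and let $C=U^TQU$. The eigenvalues $c_1\geq\dots\geq c_q$ of $C$ are the squared sample canonical correlations. For $t\geq1$, put
$$
H_t=C\,\{C+t(I-C)\}^{-1},\qquad N_t=\Tr(H_t),\qquad V_t=\Tr(H_t-H_t^2).
$$
Thus $N_t$ is a smoothed count of the $c_i$ that exceed $t/(1+t)$. At most $\mu$ of the $c_i$ are nonzero, and at least $\min(d_-,q)$ of them equal $1$.

Assume for a moment that $\ell>\max(m,q)$, that is, $d>-\mu$. Then $d_-\leq N_t\leq\mu$ and $0\leq V_t\leq N_t-d_-$. The polynomial
$$ F_t(x)=t\,x(x+d)-(q-x)(m-x) $$
increases on $[d_-,\mu]$ from a negative to a positive value. Let $\nu_t$ be its root in this interval. We will see that $N_t$ is close to $\nu_t$ when there is no signal. Since $x(x+d)=(x-d_-)(x-d_-+|d|)$, we have
\begin{equation}
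\label{eq_nu}
\nu_t\leq d_-+\sqrt{mq/t}.
\end{equation}

The estimator depends on a number $\omega$, which will be the cost of each canonical direction that it keeps. Put
$$
h=q+|\ell-m|,\qquad L=1+\Bigl(\log\frac mh\Bigr)_+,\qquad \omega^*=\frac{m+q}{L}.
$$
As $L\leq1+m/q$, we have $q\leq\omega^*\leq m+q$. We define two versions: $\hat B^*$, with $\omega=\omega^*$, and $\hat B^{\rm eq}$, with $\omega=m+q$. If $d>\mu$, we first delete $d-\mu$ pure noise rows and compute everything from the remaining data. So we may assume $d\leq\mu$ in the construction.

\medskip
\noindent{\bf Step 1: a preliminary estimator.} Let $h_i=2^{i+8}h$. For $\hat B^{\rm eq}$, and also for $\hat B^*$ when $h_1>\ell$, take the least squares estimator $\tilde\Theta=U^TY$. Otherwise, let $n$ be the largest integer with $h_n\leq\ell$. Let $\Pi_i$ be the projector on the orthogonal complement of the first $\ell-h_i$ columns of $Y$, and put
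$$
W=\sum_{i=1}^n\frac{\Pi_i}{h_i},\qquad G=U^TWU,\qquad
\tilde\Theta=G^\sharp U^TWY+(I-G^\sharp G)U^TY.
$$
Here $G^\sharp$ inverts the eigenvalues of $G$ that are at least $n/(8\ell)$ and sets the others to $0$. This is a weighted least squares estimator whose weights are built from the responses.

\medskip
\noindent{\bf Step 2: projection.} If $d\leq-\mu$, take $\hat\Theta=\tilde\Theta$. Otherwise, put
$$
\rho_0=\max\Bigl(1,\frac{\omega d^2}{324\,mq}\Bigr),\qquad\rho_j=2^j\rho_0,\qquad t_j=\frac{\omega}{\rho_j}\qquad(0\leq j\leq J),
$$
where $J$ is the first index with $2\rho_J\geq\mu$. Since $\omega/(mq)\leq2/\mu$, we have $\rho_j\leq\mu$, so $t_j\geq1$. Fix a nonincreasing $C^1$ function $\chi$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$, with $|\chi'|\leq1$. Let $P_j$ be the spectral projector of $H_{t_j}$ for the eigenvalues above $1/2$, and define
$$
\phi_j=\chi\Bigl(\frac{N_{t_j}-\nu_{t_j}}{\rho_j}\Bigr),\qquad
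w_j=\phi_j\prod_{i<j}(1-\phi_i),\qquad
\hat\Theta=\sum_{j=0}^Jw_jP_j\tilde\Theta.
$$
The weights sum to $1$ because $\phi_J=1$. Neither version uses $r$ or $\Sigma$, and both are computed by standard linear algebra.

\section{Theoretical analysis}
\label{sec_theory}

\subsection{Theorems}

For $q\leq\omega\leq m+q$, define
$$
\psi(r,\omega)=r(m+q)+\omega\min(d_-,q)+\frac{rmq}{|d|+\sqrt{rmq/\omega}}.
$$

\begin{thm}
\label{thm_main}
For every design $X$, every $m$ and every $1\leq r\leq\mu$,
$$ \inf_{\hat B}\Rk(\hat B,r)\asymp\Rk(\hat B^*,r)\asymp\psi(r,\omega^*), $$
where the infimum is over all estimators.
\end{thm}

The second result concerns the two restrictions that are most often imposed on estimators in this model.

\begin{thm}
\label{thm_restricted}
(i) The estimator $\hat B^{\rm eq}$ is equivariant and, for $1\leq r\leq\mu$,
$$ \inf_{\hat B\ {\rm equivariant}}\Rk(\hat B,r)\asymp\Rk(\hat B^{\rm eq},r)\asymp\psi(r,m+q). $$
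(ii) Let $1\leq r\leq k\leq\mu/10$. If $\hat B$ always has rank at most $k$, then
$$ \Rk(\hat B,r)\gtrsim\frac{rmq}{d_++k}, $$
and $\Rk(\hat B,r)=\infty$ when $\ell<m+q-r-k$.
\end{thm}

\begin{rmk}
When $m\leq q$, we have $L=1$ and the minimax risk is of order
$$ q\Bigl\{r+d_-+\frac{rm}{|d|+\sqrt{rm}}\Bigr\}. $$
For $r\ll m$, the rate $r(m+q)$ is therefore attainable if and only if $d\gtrsim m$. An invertible residual covariance matrix, which only requires $d\geq0$, is not enough. In the window $|d|\leq\sqrt{rm}$, the rate is multiplied by $\sqrt{m/r}$. This cannot be absorbed in the logarithmic factors of~\cite{Alquier}, whatever the prior on $(B,\Sigma)$ and the temperature. When $d_-\gtrsim m$, least squares is rate optimal even for $r=1$.
\end{rmk}

\begin{rmk}
Take $q=m$ and $\ell=2m$. By Theorem~\ref{thm_restricted}(ii), every estimator that uses the true rank has a maximal risk $\gtrsim m^2$. This covers maximum likelihood, and the posterior mode for a factorization prior with $r$ columns. To reach the optimal rate $m\sqrt{rm}$, one has to allow a rank $k\gtrsim\sqrt{rm}$.
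\end{rmk}

\begin{rmk}
The factor $L$ matters when there are many more responses than predictors. For $\ell=m$, $q=\lceil\sqrt m\rceil$ and $r=1$, the minimax risk is of order $mq/\log m$, while the best equivariant risk is of order $mq$. The numerical constants in Section~\ref{sub_estimator} were chosen for the proofs and are not tuned for practice.
\end{rmk}

\begin{rmk}
A known bound $\Sigma\preceq s^2I$, the analogue of the assumption in~\cite{Alquier}, does not change the minimax risk. Indeed, if $\hat\Theta$ has risk at most $R$ under this bound, then $j\hat\Theta(Y/j)$ has risk at most $R$ for $\Sigma\preceq j^2s^2I$. This sequence is bounded in $L^2$ under $(B,\Sigma)=(0,s^2I)$. By Mazur's lemma, convex combinations of its tails converge almost everywhere. By Fatou's lemma, the limit has risk at most $R$ for every $\Sigma$.
\end{rmk}

\subsection{Preliminary results}

We use two standard facts on a standard Gaussian matrix $Z$.
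\begin{itemize}
\item {\bf (G1)} If $Z$ is $a\times b$ and $u>0$, then $\|Z\|\leq\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$. If $a\geq b$, its least singular value is at least $\sqrt a-\sqrt b-u$ with the same probability (Theorem II.13 in~\cite{DS}).
\item {\bf (G2)} If $Z$ has at most $q$ columns and $A\succeq0$, then, with probability at least $1-2e^{-q}$,
$$\|Z^TAZ-\Tr(A)I\|\leq\tfrac12\Tr(A)+48q\|A\|.$$
\end{itemize}
To get (G2), apply Lemma~1 in~\cite{LM} to a standard Gaussian vector $z$. It gives $|z^TAz-\Tr A|\leq\frac14\Tr A+6x\|A\|$ with probability at least $1-2e^{-x}$. Then take $x=4q$ and a $1/4$-net of the sphere with at most $9^q$ points.

The first lemma relates the bias of Step 2 to the observed count $N_t$.

\begin{lem}
\label{lem_stein}
Let $\ell>\max(m,q)$, $\Sigma=I$ and $t\geq1$. There is a vector field $\mathcal D_t$ such that, for every $C^1$ function $w$ of $Q$,
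\begin{equation}
\label{eq_stein}
\E\bigl[w\,\langle\Theta,(I-H_t)U^TY\rangle\bigr]=\E\bigl[w\{F_t(N_t)-(t-1)V_t\}-\mathcal D_tw\bigr].
\end{equation}
Moreover, $\mathcal D_tN_{t'}\geq0$ for all $t'\geq1$, and $\mathcal D_tN_t\leq2tV_t$.
\end{lem}

\noindent\textit{Proof.}
Split the coordinates of $\mathbb R^\ell$ into the first $q$ and the others, indexed by $1$ and $2$. Let $D={\rm diag}(I_q,tI_{\ell-q})$ and $M=Y(Y^TDY)^{-1}Y^T$. This is a smooth function of $Q$. Replacing $Y$ by an orthonormal basis of its column space gives
\begin{equation}
\label{eq_blocks}
M_{11}=H_t,\qquad M_{12}=\{C+t(I-C)\}^{-1}Q_{12}.
\end{equation}
The relations $MDM=M$, $MDY=Y$ and $\Tr(MD)=m$ give
$$
tM_{12}M_{21}=H_t-H_t^2,\qquad tM_{12}Y_2=(I-H_t)Y_1,\qquad t\Tr(M_{22})=m-N_t.
$$
For $a\leq q<b$, let $K=e_ae_b^T-e_be_a^T$, and let $\partial_{ab}$ be the derivative at $x=0$ along $Y\mapsto e^{xK}Y$. Then
$$ \partial_{ab}M=KM+MK^T+(t-1)M(e_ae_b^T+e_be_a^T)M. $$
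In particular, $\partial_{ab}M_{ab}=M_{bb}-M_{aa}+(t-1)(M_{aa}M_{bb}+M_{ab}^2)$. Hence
\begin{align*}
t\sum_{a\leq q<b}\partial_{ab}M_{ab}
&=q(m-N_t)-t(\ell-q)N_t+(t-1)\{N_t(m-N_t)+V_t\}\\
&=-F_t(N_t)+(t-1)V_t.
\end{align*}
The matrix $e^{xK}Y$ is Gaussian, with mean $e^{xK}U\Theta$ and identity covariance. Differentiating its density gives, for any $C^1$ function $\Phi$ of $Q$,
$$
\E[\partial_{ab}\Phi]=\E[\Phi\,\langle Y-U\Theta,KU\Theta\rangle]=-\E[\Phi\,(\Theta Y^T)_{ab}].
$$
Take $\Phi=twM_{ab}$ and sum over $a\leq q<b$. This is~\eqref{eq_stein}, with $\mathcal D_t=t\sum M_{ab}\partial_{ab}$.

Finally, let $M'$ be the matrix associated with $t'$. The formula for $\partial_{ab}M'$ gives $\partial_{ab}N_{t'}=2[\{I+(t'-1)H_{t'}\}M'_{12}]_{ab}$, so
$$ \mathcal D_tN_{t'}=2t\Tr\bigl[\{I+(t'-1)H_{t'}\}M'_{12}M_{21}\bigr]. $$
By~\eqref{eq_blocks} and $Q_{12}Q_{21}=C-C^2$, the matrix in the trace is a nonnegative function of $C$. For $t'=t$, the right side is $2\Tr[\{I+(t-1)H_t\}(H_t-H_t^2)]\leq2tV_t$.
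$\square$

\begin{lem}
\label{lem_count}
Let $\ell>\max(m,q)$, $t\geq1$, and let $Y$ be standard Gaussian. Then $\E(N_t-\nu_t)^2\leq7$.
\end{lem}

\noindent\textit{Proof.}
We drop the index $t$. We have $F(x)=(x-\nu)g(x)$, where
\begin{equation}
\label{eq_g}
g(x)=t(x+\nu+d)+m+q-x-\nu.
\end{equation}
On $[d_-,\mu]$, we have $g(x)\geq t(x-d_-)+t(\nu-d_-)>0$. This implies $tV\leq g(N)$ and $g(\nu)-g(x)=(t-1)(\nu-x)\leq g(x)$. So $f(x)=(x-\nu)/g(x)$ satisfies $0\leq f'(x)=g(\nu)/g(x)^2\leq2/g(x)$. Lemma~\ref{lem_stein}, with $\Theta=0$ and $w=f(N)$, gives
$$
\E(N-\nu)^2=\E\bigl[(t-1)Vf(N)+f'(N)\mathcal DN\bigr]\leq\E|N-\nu|+4.
$$
Thus $\E(N-\nu)^2\leq(1+\sqrt{17})^2/4<7$.
$\square$

\subsection{Proof of the lower bounds}

Let $R=\Rk(\hat B,r)$. Take $\Sigma=I$, and let $\Theta$ be supported on $r$ given rows or on $r$ given columns. This is a Gaussian location model, so
\begin{equation}
\label{eq_base}
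R\geq r\max(m,q).
\end{equation}
Also, $d_-\leq m$ and $\sqrt{rmq\omega}\leq\{r(m+q)+\omega\mu\}/2$, so
\begin{equation}
\label{eq_cap}
\psi(r,\omega)\lesssim r(m+q)+\omega\mu.
\end{equation}
These two bounds settle the case $r>m/2$. From now on, $r\leq m/2$.

Let $m'=m-r$, and let $Z'$ be an $\ell\times m'$ standard Gaussian matrix. We write $Q'$, $C'$, $H'_t$ and $N'_t$ for the quantities of Section~\ref{sub_estimator} computed from $Z'$. Likewise, $\nu'_t$ is the root obtained with $m'$ and $d+r$ in place of $m$ and $d$.

The idea is to put the signal in the last $r$ responses, and to correlate their noise with the first $m'$ responses through unknown coefficients. An estimator then pays either for estimating these coefficients or for keeping the noise of the first $m'$ responses.

\begin{lem}
\label{lem_bayes}
Let $T$ be a random invertible $m'\times m'$ matrix, $Y'=Z'T$ and $\Gamma=\E(Z'Z'^T\mid Y')$. Assume either that $T$ is independent of $Z'$, or that $T$ is a function of $Z'$ and $\hat\Theta$ is equivariant. If $\hat\Theta$ always has rank at most $k$, then
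\begin{equation}
\label{eq_bayesk}
R\geq\E\inf\bigl\{\Tr[A(\Gamma+rI)A^T]:\ AU=I_q,\ \rank(AY')\leq k\bigr\},
\end{equation}
with $\inf\emptyset=\infty$. In particular, without any rank constraint,
\begin{equation}
\label{eq_bayes}
R\geq\E\Tr\bigl[\{U^T(\Gamma+rI)^{-1}U\}^{-1}\bigr].
\end{equation}
\end{lem}

\noindent\textit{Proof.}
Let $\Lambda$ and $\Theta''$ be $m'\times r$ and $q\times r$ matrices with i.i.d.\ $\mathcal N(0,\tau^2)$ entries. Let $Z''$ be $\ell\times r$ standard Gaussian. These three matrices are independent of each other and of $(Z',T)$. Put $Z=(Z',Z'')$, $\Theta=(0,\Theta'')$ and
$$
\bar T=\begin{pmatrix}T&T\Lambda\\0&I_r\end{pmatrix},\qquad\Sigma=\bar T^T\bar T,\qquad
Y=U\Theta+Z\bar T=(Y',\,Y'\Lambda+U\Theta''+Z'').
$$
The loss of $\hat\Theta=(\hat\Theta',\hat\Theta'')$ is
\begin{equation}
\label{eq_loss}
\|(\hat\Theta-\Theta)\bar T^{-1}\|_F^2=\|\hat\Theta'T^{-1}\|_F^2+\|\hat\Theta''-\hat\Theta'\Lambda-\Theta''\|_F^2.
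\end{equation}
Its expectation is at most $R$. If $T$ is independent of $Z'$, this holds because it is a Bayes risk. In the equivariant case, $\Theta\bar T=\Theta$ gives $Y=(U\Theta+Z)\bar T$, so the loss equals $\|\hat\Theta(U\Theta+Z)-\Theta\|_F^2$, with $Z$ independent of $\Theta$.

The law of $T$ given $Y$ is its law given $Y'$. So the first term of~\eqref{eq_loss} has conditional mean $\mathcal L(\hat\Theta')$, where $\mathcal L(\Phi)=\E(\|\Phi T^{-1}\|_F^2\mid Y')$. The function $\mathcal L$ is lower semicontinuous by Fatou's lemma, and $\mathcal L(AY')=\Tr(A\Gamma A^T)$.

Let $S=(Y',U)$. Given $Y$, each of the $r$ columns of $(\Lambda^T,\Theta''^T)^T$ is Gaussian with covariance $(\tau^{-2}I+S^TS)^{-1}$. For any vector $v$,
$$ v^T(\tau^{-2}I+S^TS)^{-1}v=\min_x\{\|x\|^2+\tau^2\|S^Tx-v\|^2\}. $$
Bound the conditional mean of the second term of~\eqref{eq_loss} from below by its variance part, and apply this formula to the rows of $(\hat\Theta',I_q)$. We get $R\geq\E\varphi_\tau(Y')$, where
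$$
\varphi_\tau(Y')=\inf_{A,\ \rank(\Phi)\leq k}\Bigl\{\mathcal L(\Phi)+r\|A\|_F^2+r\tau^2\bigl(\|AY'-\Phi\|_F^2+\|AU-I\|_F^2\bigr)\Bigr\}.
$$
This quantity increases with $\tau$. If its limit is finite, then near-minimizers are bounded, and their limit points satisfy $\Phi=AY'$, $AU=I$ and $\rank(\Phi)\leq k$. So the limit is at least the infimum in~\eqref{eq_bayesk}. The law of $Y'$ does not depend on $\tau$, and monotone convergence proves~\eqref{eq_bayesk}. For $k=q$, the Gauss--Markov theorem gives~\eqref{eq_bayes}.
$\square$

\medskip
\noindent\textit{Proof of the lower bounds in Theorems~\ref{thm_main} and~\ref{thm_restricted}(i).}
In both cases we will reach the inequality
\begin{equation}
\label{eq_target}
R\gtrsim\E\Tr\Bigl[\Bigl(\frac{C'}{\omega}+\frac{I-C'}{r}\Bigr)^{-1}\Bigr].
\end{equation}
We first show that it implies $R\gtrsim\psi(r,\omega)$.

Let $t=\omega/r\geq1$. The right side of~\eqref{eq_target} is at least $\omega\,\E N'_t$. If $\ell\leq\max(m',q)$, then $N'_t=\min(m',q)\geq\mu/2$, and we conclude by~\eqref{eq_base} and~\eqref{eq_cap}. Otherwise, Lemma~\ref{lem_count} gives $\E N'_t\geq\nu'_t-3$. With~\eqref{eq_base}, this yields
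$$ R\gtrsim r(m+q)+\omega y,\qquad y=\nu'_t+r. $$
If $\nu'_t\geq\mu/4$, we use~\eqref{eq_cap} again. If not, then $(q-\nu'_t)(m'-\nu'_t)\geq mq/6$. With $\delta=\sqrt{rmq/\omega}$, the equation for $\nu'_t$ gives
$$ y(y+d)\geq\nu'_t(\nu'_t+d+r)\geq\delta^2/6. $$
So $y>d_-$ and $(y-d_-)(y-d_-+|d|)\geq\delta^2/6$. It follows that $y\geq d_-+\delta^2/\{6(|d|+\delta)\}$, which gives $R\gtrsim\psi(r,\omega)$.

\smallskip
\emph{Equivariant estimators.} Choose $T$ so that $Y'$ is the reduced column echelon form of $Z'$. Conditioning on $Y'$ is then the same as conditioning on $Q'$. By rotation invariance, $\Gamma$ is a deterministic multiple of $Q'$, and taking traces gives $\Gamma=\max(\ell,m')Q'$. Since $\max(\ell,m')+r\geq(m+q)/2$, inequality~\eqref{eq_bayes} gives~\eqref{eq_target} with $\omega=m+q$.

\smallskip
\emph{All estimators.} Assume first that $|\ell-m|\geq q/2$. Let $z_j$ be the columns of $Z'$. Define the columns of $Y'$ by
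$$ y_j=z_j+\tau_jY_{<j}u_j,\qquad Y_{<j}=(y_1,\dots,y_{j-1}), $$
where the $u_j$ are standard Gaussian vectors, independent of each other and of $Z'$. Then $Y'=Z'T$, with $T$ unit upper triangular and independent of $Z'$.

Put $S_j=(I+\tau_j^2Y_{<j}Y_{<j}^T)^{-1}$. Given $Y_{<j}$, the vector $y_j$ is $\mathcal N(0,S_j^{-1})$. Given $y_1,\dots,y_j$, the later columns are independent of $z_j$. So the law of $z_j$ given $Y'$ is $\mathcal N(S_jy_j,I-S_j)$.

Let $Q_j$ be the projector on the span of $z_1,\dots,z_{j-1}$, which is also the column space of $Y_{<j}$. Let $\tilde z_j=(I-Q_j)z_j$. Then
$$
I-S_j=Q_j-Q_jS_j,\qquad S_jy_j=\tilde z_j+Q_jS_jy_j,\qquad\E\|Q_jS_jy_j\|^2=\E\Tr(Q_jS_j).
$$
Given $\eta>0$, dominated convergence allows us to choose $\tau_2,\tau_3,\dots$ successively so that $\E\Tr(Q_jS_j)\leq\eta$ for all $j$. As $\eta\to0$, the matrix $\Gamma$ converges in probability to
$$ \Gamma_0=\sum_{j\leq m'}(\tilde z_j\tilde z_j^T+Q_j). $$
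By Fatou's lemma, \eqref{eq_bayes} holds with $\Gamma_0$ in place of $\Gamma$.

Let $n'=\min(\ell,m')$. For $i\leq n'$, the vector $\tilde z_i$ is an eigenvector of $\Gamma_0+rI$ with eigenvalue $\|\tilde z_i\|^2+m-i$, and $\|\tilde z_i\|^2\sim\chi^2_{\ell-i+1}$. The other eigenvalues equal $r$. By rotation invariance,
$$
\E[(\Gamma_0+rI)^{-1}\mid Q']=\alpha Q'+\frac{I-Q'}r,\qquad
\alpha=\frac1{n'}\sum_{i=1}^{n'}\E\frac1{\chi^2_{\ell-i+1}+m-i}.
$$
The map $A\mapsto\Tr[(U^TAU)^{-1}]$ is convex and decreasing on positive definite matrices. By Jensen's inequality, \eqref{eq_target} with $\omega=\omega^*$ will follow from $\alpha\lesssim1/\omega^*$.

For $a\geq1$, we have $\E(\chi^2_j+a)^{-1}\leq4/(j+a)$, because this mean is at most $1/a$, and at most $1/(j-2)$ when $j\geq3$. Let $x=\min(\ell,m)/|\ell-m|$, and note that $x\leq3m/h$. Since $n'\geq\min(\ell,m)/2$ and $\log(1+x)\leq x$,
$$
\alpha\leq\frac4{n'}\sum_{i=1}^{n'}\frac1{\ell+m-2i+1}\leq\frac{8\log(1+x)}{\min(\ell,m)}
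\leq\frac{8\{1+\log(1+x)\}}{\max(\ell,m)}\leq\frac{48}{\omega^*}.
$$

Finally, if $|\ell-m|<q/2$, add pure noise rows until there are $m+\lceil q/2\rceil$ rows. This cannot increase the minimax risk and cannot decrease $\omega^*$. The new value of $d$ is $-\lfloor q/2\rfloor$. The previous case gives $R\gtrsim r(m+q)+\omega^*\lfloor q/2\rfloor$, and we conclude by~\eqref{eq_cap}.
$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm_restricted}(ii).}
We use~\eqref{eq_bayesk} with $T=I$. Let $A$ be feasible and $t\geq1$. The vectors $u$ with $Q'A^Tu=0$ form a space of dimension at least $q-k$. For such a $u$ and any $v$,
$$ u^Tv=(A^Tu)^T(I-Q')Uv\leq\|A^Tu\|\,\{v^T(I-C'+C'/t)v\}^{1/2}. $$
The choice $v=(I-C'+C'/t)^{-1}u$ gives $\|A^Tu\|^2\geq t\,u^TH'_tu$. We sum over an orthonormal basis of this space and use $0\preceq H'_t\preceq I$. This gives $\|A\|_F^2\geq t(N'_t-k)$, so
$$ R\geq rt(\E N'_t-k)\qquad\text{for all }t\geq1. $$
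If $\ell\leq\max(m',q)$ or $d+r<-k$, then $C'$ has more than $k$ eigenvalues equal to $1$. Letting $t\to\infty$ gives $R=\infty$.

Otherwise, take $t=mq/\{150k(d_++k)\}$. If $t<1$, the claim follows from~\eqref{eq_base}. If $t\geq1$, then
$$ 5kt(5k+d+r)\leq mq/5\leq(q-5k)(m'-5k), $$
so $\nu'_t\geq5k$. Lemma~\ref{lem_count} gives $\E N'_t-k\geq4k-3\geq k$, hence $R\geq rtk$.
$\square$

\subsection{Proof of the upper bounds}

We always have $\psi(r,\omega)\geq r(m+q)$, and $\psi(r,\omega)\leq2r(m+q)$ when $d=\mu$. So the deletion of rows is harmless, and we assume $d\leq\mu$.

The projector $Q$ is unchanged under $Y\mapsto YT$ for invertible $T$. Hence $\hat B^{\rm eq}$ is equivariant. The $\Pi_i$ are unchanged when $T$ is also upper triangular. Writing $\Sigma=T^TT$ with such a $T$, we may assume for both estimators that $Y=U\Theta+Z$, with $Z$ standard Gaussian and $\rank(\Theta)\leq r$.

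We first show that, after Step 1, each direction costs about $\omega$.

\begin{lem}
\label{lem_pilot}
There are a universal constant $\kappa$ and a random variable $\Xi\geq0$, with $\E\Xi\lesssim r(m+q)$, such that every orthogonal projector $P$ satisfies
$$ \|P(\tilde\Theta-\Theta)\|_F^2\leq\kappa\omega\min\{\rank(P),\mu\}+\Xi. $$
\end{lem}

\noindent\textit{Proof.}
Let $s_1\geq s_2\geq\dots$ be the singular values of $\Delta=\tilde\Theta-\Theta$, and put $\Xi=\sum_{i\leq\mu}(s_i^2-\kappa\omega)_+$. The displayed inequality holds, and it remains to bound $\E\Xi$. When $\tilde\Theta=U^TY$, we have $\omega\asymp m+q$, because $h_1>\ell$ implies $m\leq513h$. Then (G1) gives $\E\Xi\lesssim\mu$ for $\kappa$ large enough.

In the other case, $\ell\geq512h$, so $\ell\asymp m+q$ and $\omega\asymp\ell/n$. We have $\Tr(W)=n$, $\|W\|\leq1/(256h)$ and
\begin{equation}
\label{eq_delta}
\Delta=G^\sharp U^TWZ+(I-G^\sharp G)U^TZ.
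\end{equation}

\emph{The projected noise.} The last $m-\ell+h_i\leq2h_i$ columns of $Z$ are independent of $\Pi_i$, which has rank $h_i$. Now consider the first $\ell-h_i$ columns. After a deterministic rotation of these columns, at most $r$ of them carry a signal. The other columns of $Z$ in this group are columns of $Y$, so $\Pi_i$ annihilates them. The projector on their orthogonal complement dominates $\Pi_i$, has rank at most $h_i+r\leq2h_i$, and is independent of the columns that carry a signal.

So $\|\Pi_iZ\|^2$ is at most the sum of the squared norms of two standard Gaussian matrices, each with dimensions at most $h_i$ and $2h_i$. By (G1) and a union bound, $\zeta=\max_i\|\Pi_iZ\|^2/h_i$ satisfies
$$ \PP(\zeta>24x)\leq4e^{-xh}\qquad(x\geq1). $$
The $\Pi_i$ are nested, so $W^2\preceq3\sum_i\Pi_i/h_i^2$. Also, $\|WZ\|\leq\sum_i(\zeta/h_i)^{1/2}$. It follows that
\begin{equation}
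\label{eq_WZ}
\|W^{1/2}Z\|^2\leq n\zeta,\qquad\|WZ\|_F^2\leq3n\zeta,\qquad\|WZ\|^2\leq\zeta/h.
\end{equation}
As $\|G^\sharp U^TW^{1/2}\|^2=\|G^\sharp\|\leq8\ell/n$, we get $s_1^2\leq16\ell\zeta+2\|Z\|^2$. Hence $\E s_1^4\lesssim\ell^2$. This is enough when $q\leq2r$, so assume $q>2r$.

\emph{The other singular values.} After a change of basis of $\mathbb R^q$, only the first $r$ rows of $\Theta$ are nonzero. Split $U=(U_0,U_1)$ accordingly. Let $O$ be an orthogonal matrix with $OU_0=U_0$. Replacing $Z$ by $O^TZ$ preserves its law, and has the same effect on~\eqref{eq_delta} as replacing $U$ by $OU$. To compute the law of $\Delta$, we may therefore take $U_1$ uniformly distributed and independent of $Z$:
$$ U_1=U_\perp Z_*(Z_*^TZ_*)^{-1/2}. $$
Here $U_\perp$ is an orthonormal basis of the orthogonal complement of $U_0$, and $Z_*$ is an independent $(\ell-r)\times(q-r)$ standard Gaussian matrix.

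Given $Z$, apply (G2) to $Z_*$ with the three matrices $I$, $U_\perp^TWU_\perp$ and $U_\perp^TWZZ^TWU_\perp$. The second has trace at least $n-1/256$, and the third is controlled by~\eqref{eq_WZ}. Outside an event of probability at most $10e^{-q}$, we obtain $\zeta\leq24$ and
$$
\frac\ell4I\preceq Z_*^TZ_*\preceq2\ell I,\qquad U_1^TWU_1\succeq\frac n{8\ell}I,\qquad\|U_1^TWZ\|^2\lesssim\frac n\ell.
$$
By interlacing, $G$ then has at most $r$ eigenvalues below $n/(8\ell)$. So the second term of~\eqref{eq_delta} has rank at most $r$. The contribution of $U_0^TWZ$ to the first term also has rank at most $r$. Hence
$$ s_{2r+1}^2\leq\|G^\sharp\|^2\|U_1^TWZ\|^2\lesssim\ell/n, $$
which is at most $\kappa\omega$ for $\kappa$ large enough. Finally,
$$ \E\Xi\leq2r\,\E s_1^2+q(10e^{-q}\,\E s_1^4)^{1/2}\lesssim r\ell.\qquad\square $$

\medskip
\noindent\textit{Proof of the upper bounds in Theorems~\ref{thm_main} and~\ref{thm_restricted}(i).}
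Write $\psi=\psi(r,\omega)$. If $d\leq-\mu$, Lemma~\ref{lem_pilot} with $P=I$ gives the result. So assume $-\mu<d\leq\mu$. We use the index $j$ in place of $t_j$, and put
$$
k_j=\rank(P_j),\quad y_j=(N_j-\nu_j)_+,\quad v(\rho)=\sqrt{\rho mq\omega}+\rho(m+q),\quad v_j=v(\rho_j).
$$
Note that $k_j\leq2N_j$, $\omega\rho_j\leq v_j$ and $v_{j+1}\leq2v_j$. The definition of $\rho_0$ gives $\omega|d|\leq18v_j$, and then~\eqref{eq_nu} gives $\omega\nu_j\leq19v_j$. By~\eqref{eq_g},
\begin{equation}
\label{eq_F}
F_j(N_j)_+\lesssim(y_jv_j+y_j^2\omega)/\rho_j.
\end{equation}
In particular,
\begin{equation}
\label{eq_support}
F_j(N_j)_++\omega N_j\lesssim v_j\quad\text{on the event }\{y_j\leq4\rho_j\}.
\end{equation}
Outside this event, $\phi_j$ and its derivative vanish.

\smallskip
\emph{The bias.} Let $\beta_j=\langle\Theta,(I-H_j)\Theta\rangle$. Let $\xi$ be the squared Frobenius norm of $U^TZ$ after projection of its rows on the row space of $\Theta$, so that $\E\xi\leq rq$. By the Cauchy--Schwarz inequality,
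$$ \langle\Theta,(I-H_j)U^TY\rangle\geq\beta_j-\sqrt{\beta_j\xi}\geq(\beta_j-\xi)/2. $$
Also, $\|(I-P_j)\Theta\|_F^2\leq2\beta_j$, because $I-P_j\preceq2(I-H_j)$. Convexity and Lemma~\ref{lem_pilot} give
$$
\|\hat\Theta-\Theta\|_F^2\leq\sum_jw_j\bigl\{4\langle\Theta,(I-H_j)U^TY\rangle+\kappa\omega k_j\bigr\}+2\xi+\Xi.
$$
We apply Lemma~\ref{lem_stein} with $t=t_j$ and $w=w_j$. Since $\mathcal D_jN_i\geq0$, the factors $1-\phi_i$ contribute nonnegative terms to $\mathcal D_jw_j$. So, by~\eqref{eq_support},
$$
-\mathcal D_jw_j\leq\frac{2t_jN_j}{\rho_j}\,\mathbf 1(y_j\leq4\rho_j)\lesssim\frac{v_j}{\rho_j^2}.
$$
These terms decrease geometrically. We obtain
\begin{equation}
\label{eq_risk}
\E\|\hat\Theta-\Theta\|_F^2\lesssim r(m+q)+\frac{v_0}{\rho_0^2}+\sum_j\E\bigl[w_j\{F_j(N_j)_++\omega k_j\}\bigr].
\end{equation}
By~\eqref{eq_support}, the $j$-th term of the sum is $\lesssim v_j\E w_j$.

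\smallskip
\emph{Large indices.} Let $N_j^0$ and $k_j^0$ be computed from $Z$ instead of $Y$. The column spaces of $Y$ and $Z$ share a subspace of dimension $m-r$. So $C(Y)$ is at most $C(Z)$ plus a positive semidefinite matrix of rank at most $r$. By Weyl's inequality, $c_{i+r}(Y)\leq c_i(Z)$, and thus
\begin{equation}
\label{eq_interlace}
N_j\leq N_j^0+r,\qquad k_j\leq k_j^0+r.
\end{equation}
If $j\geq1$ and $\rho_{j-1}\geq r$, Lemma~\ref{lem_count} gives
$$
\E w_j\leq\PP(N_{j-1}-\nu_{j-1}>2\rho_{j-1})\leq\PP(N^0_{j-1}-\nu_{j-1}>\rho_{j-1})\leq7/\rho_{j-1}^2.
$$
The total contribution of these indices to~\eqref{eq_risk} is $\lesssim v_0/\rho_0^2$.

\smallskip
\emph{The case $\rho_0\leq r$.} The remaining indices satisfy $\rho_j\leq2r$, so the risk is $\lesssim v(r)$. The inequality $\rho_0\leq r$ also gives $|d|\leq18\sqrt{rmq/\omega}$. Hence $v(r)\leq19\psi$.

\smallskip
\emph{The case $\rho_0>r$.} Only the index $j=0$ remains. We now have $\rho_0=\omega d^2/(324mq)$ and $\sqrt{rmq/\omega}\leq|d|$. So
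$$ \frac{rv_0}{\rho_0}=\frac{18\,rmq}{|d|}+r(m+q)\lesssim\psi. $$
This bounds the term $v_0/\rho_0^2$. If $d<0$, then $v_0\leq\omega|d|\leq\psi$ because $|d|\leq\mu$, and the proof is complete.

Assume finally that $d>0$. By~\eqref{eq_interlace} and Lemma~\ref{lem_count}, $\E y_0^2\lesssim r^2$. So~\eqref{eq_F} gives $\E F_0(N_0)_+\lesssim\psi$. By~\eqref{eq_support} and~\eqref{eq_interlace},
$$ \omega\,\E(w_0k_0)\lesssim\omega r+v_0\,\PP(k_0^0>0). $$
It is now enough to prove that $\PP(k_0^0>0)\lesssim1/\rho_0$.

The event $\{k_0^0>0\}$ means that $c_1/(1-c_1)>t_0=324mq/d^2$, with $c_1=c_1(Z)$. The number $c_1$ is the squared cosine of the least angle between a fixed space of dimension $q$ and a uniform space of dimension $m$. Its law is symmetric in $(m,q)$, so we may assume $m\leq q$. Split $Z$ into its first $q$ rows $Z_1$ and its last $m+d$ rows $Z_2$. Then
$$ \frac{c_1}{1-c_1}=\max_{x\neq0}\frac{\|Z_1x\|^2}{\|Z_2x\|^2}. $$
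As $d\leq m$, we have $\sqrt{m+d}-\sqrt m\geq d/(3\sqrt m)$. By (G1), outside an event of probability at most $e^{-q/2}+e^{-d^2/(72m)}$, we have $\|Z_1\|\leq3\sqrt q$ and the least singular value of $Z_2$ is at least $d/(6\sqrt m)$. The ratio is then at most $t_0$. Since $\rho_0\leq d^2/(162\mu)\leq\mu/162$, we get $\PP(k_0^0>0)\leq2e^{-\rho_0}\leq2/\rho_0$.
$\square$

\section{Conclusion}

With an unknown noise covariance, the rate $r(m+q)$ remains available when the sample size exceeds $m+q$ by a fixed fraction of $\min(m,q)$. For smaller samples, Theorem~\ref{thm_main} gives the best rate that any extension of the bound of~\cite{Alquier} can have in Kullback loss. The estimator that attains it is not Bayesian, and we do not know whether a tractable prior on $(B,\Sigma)$ leads to the same rate. Our least favourable covariance matrices are ill conditioned, and our upper bounds use Gaussian noise and an exact rank constraint. The rates under a bound on the condition number of $\Sigma$, or for approximately low rank matrices, remain open.

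\begin{thebibliography}{20}

\bibitem{Bunea}
Bunea, F., She, Y., Wegkamp, M.H.:
Optimal selection of reduced rank estimators of high-dimensional matrices.
The Annals of Statistics \textbf{39} (2011) 1282--1309

\bibitem{Alquier}
Alquier, P.:
Bayesian methods for low-rank matrix estimation: short survey and theoretical study.
In: Algorithmic Learning Theory, LNAI 8139, Springer (2013) 309--323. Corrected version: arXiv:1306.3862

\bibitem{Geweke}
Geweke, J.:
Bayesian reduced rank regression in econometrics.
Journal of Econometrics \textbf{75} (1996) 121--146

\bibitem{Anderson}
Anderson, T.W.:
Estimating linear restrictions on regression coefficients for multivariate normal distributions.
Annals of Mathematical Statistics \textbf{22} (1951) 327--351

\bibitem{Giraud}
Giraud, C.:
Low rank multivariate regression.
Electronic Journal of Statistics \textbf{5} (2011) 775--799

\bibitem{Dalalyan}
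Dalalyan, A.S.:
Exponential weights in multivariate regression and a low-rankness favoring prior.
Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques \textbf{56} (2020) 1465--1483

\bibitem{MaiAlquier}
Mai, T.T., Alquier, P.:
Optimal quasi-Bayesian reduced rank regression with incomplete response.
Preprint arXiv:2206.08619 (2022)

\bibitem{Konno}
Konno, Y.:
On estimation of a matrix of normal means with unknown covariance matrix.
Journal of Multivariate Analysis \textbf{36} (1991) 44--55

\bibitem{CW}
Ch\'etelat, D., Wells, M.T.:
Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$.
The Annals of Statistics \textbf{40} (2012) 3137--3160

\bibitem{TK}
Tsukuma, H., Kubokawa, T.:
A unified approach to estimating a normal mean matrix in high and low dimensions.
Journal of Multivariate Analysis \textbf{139} (2015) 312--328

\bibitem{Wachter}
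Wachter, K.W.:
The limiting empirical measure of multiple discriminant ratios.
The Annals of Statistics \textbf{8} (1980) 937--957

\bibitem{Bao}
Bao, Z., Hu, J., Pan, G., Zhou, W.:
Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case.
The Annals of Statistics \textbf{47} (2019) 612--640

\bibitem{BG}
Bykhovskaya, A., Gorin, V.:
High-dimensional canonical correlation analysis.
Preprint arXiv:2306.16393 (2023, revised 2026)

\bibitem{GLR}
Gavish, M., Leeb, W., Romanov, E.:
Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices.
arXiv:2211.00986 (2022)

\bibitem{MaLi}
Ma, Z., Li, X.:
Subspace perspective on canonical correlation analysis: dimension reduction and minimax rates.
Bernoulli \textbf{26} (2020) 432--470

\bibitem{Rao}
Rao, C.R.:
Least squares theory using an estimated dispersion matrix and its application to measurement of signals.
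In: Proceedings of the Fifth Berkeley Symposium, vol.~1 (1967) 355--372

\bibitem{JS}
James, W., Stein, C.:
Estimation with quadratic loss.
In: Proceedings of the Fourth Berkeley Symposium, vol.~1 (1961) 361--379

\bibitem{Lepski}
Lepski, O.V.:
On a problem of adaptive estimation in Gaussian white noise.
Theory of Probability and its Applications \textbf{35} (1990) 454--466

\bibitem{DS}
Davidson, K.R., Szarek, S.J.:
Local operator theory, random matrices and Banach spaces.
In: Handbook of the Geometry of Banach Spaces, vol.~1, North-Holland (2001) 317--366

\bibitem{LM}
Laurent, B., Massart, P.:
Adaptive estimation of a quadratic functional by model selection.
The Annals of Statistics \textbf{28} (2000) 1302--1338

\end{thebibliography}

\end{document}
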